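\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title{Selecting a Pricing Rule Under Heavy-Tailed Valuations:\\The Minimax Price of Model Selection in Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker in contextual bilateral trade is given $N$ pricing rules and wants to do nearly as well as the best one. Under full feedback and finite $p$-th moments, Zhao (2026) showed that selection by squared validation loss costs only $\Otil(T^{(2-p)/p})$, and argued heuristically that selection by realized gains costs $T^{1/(2p-1)}$. The first guarantee competes with the best rule's \emph{squared error}, which can be far larger than its regret. We determine the minimax price of competing with a constant multiple of the regret itself, up to constant factors, for all $T$, all $N$ and all $p\in(1,2)$. For two rules and a $\beta$-H\"older market value in dimension $d$, the price is $T^\alpha$, where $\alpha$ is the median of
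\[
\frac{2-p}{p},\qquad 1-\frac{4\beta(p-1)}{\beta(2p-1)+d(p-1)},\qquad \frac1{2p-1}.
\]
The validation rate is therefore attainable only when $d(p-1)\le\beta$. When $d/\beta$ is large, the realized-gain rate is a barrier for every algorithm, even if one of two constant prices is known to be optimal. In between, neither statistic is optimal, and the minimax rate is attained by re-matching traders from different rounds. The effect persists for bounded valuations: with a Lipschitz market value the price is $T^{1/5}$ for $d=2$ and $T^{1/3}$ for $d\ge3$. Finally, no parameter-free algorithm attains these rates.
\end{abstract}

\section{Introduction}

In contextual brokerage, a broker sees a context $x$ and posts a price to two traders whose valuations are centered at an unknown market value $m(x)$. They trade if the price separates their valuations. When the valuations have densities bounded by $L$, the price $m(x)$ is optimal, and a price $y$ loses at most $L(y-m(x))^2$ in expected gain from trade~\cite{bcc-par}. This reduces pricing to regression.

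Zhao~\cite{zhao} carried the reduction over to noise with only a $p$-th moment, $p\in(1,2)$, found the minimax exponents under full feedback, and attained them without knowing the class parameters. The last step requires choosing among candidate pricing rules, and \cite{zhao} contrasts two ways to do so. Comparing squared validation losses costs $\Otil(T^{(2-p)/p})$, as much as estimating a single mean. Comparing realized gains appears to cost $T^{1/(2p-1)}$, because two nearby prices rarely produce different trades \cite[Remark~8.1]{zhao}. The difference is attributed to the choice of statistic.

The two methods have different targets, however. Validation finds the rule closest to $m$. The broker wants the rule that loses the least gain, and a pricing error is harmless wherever few traders are marginal. \emph{Can one compete with the best rule's actual regret at the validation rate?}

In general one cannot, and a counting argument explains why. Put $q=p/(p-1)$ and $\gamma=d/\beta$, and take two prices at distance $\Delta$. A \emph{marginal trader}, whose valuation lies between them, appears with probability about $\Delta$ and shows \emph{where} the choice matters. An \emph{outlier} large enough to move the mean by $\Delta$ appears with probability about $\Delta^q$ and shows \emph{which} price is better there. The broker needs both at the same place. In $T$ rounds there are about $T\Delta^q$ outliers, and $T\Delta^{q+1}$ rounds that contain both kinds of trader. There are also about $T^2\Delta^{q+1+\gamma}$ such pairs of traders from different rounds whose contexts are close enough to share a market value. These three counts give the three exponents in the abstract.

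We make this precise in four contributions.
\textbf{(C1)} A lower bound for every algorithm, horizon and number of rules (Theorem~\ref{thm:lower}). The algorithm may post prices outside the given family.
\textbf{(C2)} A selector based on trades between re-matched traders, which meets the bound up to constants for every $p\in(1,2)$ (Theorem~\ref{thm:upper}).
\textbf{(C3)} A proof that $T^{1/(2p-1)}$ is the exact rate for algorithms that see only realized gains (Proposition~\ref{prop:gain}), confirming the heuristic of \cite{zhao}.
\textbf{(C4)} A polynomial penalty for not knowing the tails and the smoothness (Theorem~\ref{thm:adapt}).

\subsection{Related work}

\textbf{Bilateral trade.}
Online brokerage was introduced by Boli\'c, Cesari and Colomboni~\cite{bolic}. Bachoc, Cesari and Colomboni treated linear~\cite{bcc-par} and Lipschitz~\cite{bcc-np} market values with bounded valuations. The closest work is \cite{zhao}, whose model we use. These contextual results place their structural assumption on $m$. We know of no earlier lower bound in this model that separates a family containing $m$ from a family containing an optimal rule.

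\textbf{Model selection under heavy tails.}
Min--max selection from robust pairwise comparisons appears in Audibert and Catoni~\cite{ac} and Lugosi and Mendelson~\cite{lm}. Recent optimality results for heavy-tailed regression~\cite{tajdini,lineykov} concern estimation error. Algorithms for heavy-tailed experts~\cite{shibukawa}, run on the gains of the rules, are subject to Proposition~\ref{prop:gain}. At $p=2$, the gain rate corresponds to the familiar excess risk $n^{-2/3}$ under a margin condition~\cite{tsybakov}.

\textbf{Functional estimation.}
The regret gap between two rules is essentially bilinear in the market value and the density of marginal traders. For bilinear functionals, Robins, Li, Tchetgen Tchetgen and van der Vaart~\cite{robins08,robins09} developed higher-order U-statistics, along with lower bounds that perturb two unknown functions by shared random signs; see also~\cite{kennedy}. Our statistic and our prior follow these ideas. Here one of the two functions has no smoothness and is seen only through rare events, while the other is seen through heavy-tailed noise.

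\textbf{What we do not claim.}
Clipping and doubling epochs are standard. Shifting a mean with distant mass is taken from \cite{bubeck,zhao}. The upper half of Proposition~\ref{prop:gain} is, up to logarithms, the rate reported in \cite[Remark~8.1]{zhao}. Our results contradict no theorem of \cite{zhao}, whose adaptivity guarantees are measured against worst-case rates.

\section{Setup and the Risk--Regret Gap}

The triples $(x_t,V_t,W_t)$, $t\le T$, are i.i.d. In round $t$ the broker sees $x_t\in[0,1]^d$, posts a possibly randomized price $P_t$, and then observes $(V_t,W_t)$. The gain from trade is $g(y,v,w)=|v-w|\,\ind\{v\wedge w\le y\le v\vee w\}$.

\begin{assumption}[Valuations]\label{ass:val}
Given $x$, the valuations $V,W$ are independent, with densities at most $L$ and common mean $m(x)$. Their conditional central $p$-th absolute moments are at most $\sigma^p$, where $p\in(1,2]$.
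\end{assumption}

\begin{assumption}[Contexts and smoothness]\label{ass:smooth}
The contexts have density at least $\mu_0\in(0,1]$. Also $|m|\le B$ and $|m(x)-m(x')|\le L_H\|x-x'\|^\beta$, where $\beta\in(0,1]$ and $B,L_H>0$.
\end{assumption}

Write $\cM(p,\beta)$ for this class, which is the class of \cite[Theorem~3.3]{zhao}. Constants $c,C$ may depend on its parameters, but never on $T$ or $N$. Throughout, $q=p/(p-1)\ge2$ and $\gamma=d/\beta\ge1$. We often use $(p-1)(q-1)=1$ and $(p-1)(q-2)=2-p$.

A \emph{rule} is a measurable map $\pi:[0,1]^d\to[-B,B]$. By Lemma~\ref{lem:basic} below, clipping a price to this range never hurts. Define
\[
r_x(y)=\E[g(m(x),V,W)-g(y,V,W)\mid x],\qquad r(\pi)=\E\, r_x(\pi(x)),\qquad R_T=\sum_{t\le T}\E\, r_{x_t}(P_t).
\]
A rule is \emph{optimal} if $r(\pi)=0$. The broker is given a family $\Pi$ of at most $N\ge2$ rules. We put $\ell=\log_2N$ and $r^*=\min_{\pi\in\Pi}r(\pi)$.

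\step{The gap.}
For fixed $N$, the validation selector of \cite[Lemmas~D.4--D.5]{zhao}, whose analysis needs only bounded candidates, gives
\begin{equation}\label{eq:zhao}
R_T\le 5LT\min_{\pi\in\Pi}\E(\pi(x)-m(x))^2+\Otil(T^{(2-p)/p}).
\end{equation}
The first term can be linear in $T$ even when $r^*=0$. We ask for the smallest remainder in
\[
R_T\le A\,T r^*+\text{remainder},
\]
where $A>1$ is a constant. If $\Pi$ contains an optimal rule, the remainder bounds the whole regret.

\section{Main Results}

\begin{lemma}[Regret controls the marginal mass]\label{lem:basic}
Let $f_x$ be the sum of the two conditional densities, and write $m=m(x)$. For every price $y$,
\[
\text{(i)}\ \ r_x(y)=\int_m^y(u-m)f_x(u)\,du\le L(y-m)^2,\qquad
\text{(ii)}\ \ \Bigl(\int_m^y f_x(u)\,du\Bigr)^2\le4L\,r_x(y).
\]
In particular, $r_x(y)$ is nondecreasing as $y$ moves away from $m$.
\end{lemma}

Part (i) is from \cite{bcc-par,zhao}. Appendix~\ref{app:basic} proves both parts. The minimax rate involves four scales,
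\[
\Delta^{\rm est}_T=T^{-\frac1{q+\gamma}},\qquad
\Delta^{\rm val}_T=\Bigl(\frac\ell T\Bigr)^{\frac1q},\qquad
\Delta^{\rm pair}_T=\Bigl(\frac\ell{T^2}\Bigr)^{\frac1{q+1+\gamma}},\qquad
\Delta^{\rm gain}_T=\Bigl(\frac\ell T\Bigr)^{\frac1{q+1}},
\]
combined as
\begin{equation}\label{eq:Delta}
\Delta_T=\min\Bigl\{\Delta_T^{\rm est},\ \max\bigl\{\Delta_T^{\rm val},\ \min\{\Delta_T^{\rm pair},\Delta_T^{\rm gain}\}\bigr\}\Bigr\}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $p\in(1,2)$ and $A>1$. For every family $\Pi$ of at most $N$ rules, an algorithm that knows the class parameters achieves, on every instance of $\cM(p,\beta)$,
\[
R_T\le A\,Tr^*+C_A\,T\Delta_T^2 .
\]
At $p=2$ the same holds with an extra factor $\log(2T)$ on the last term.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $p\in(1,2]$ and $L\sigma\ge1$. For all $T\ge1$ and $N\ge2$ there is a family $\Pi$ of at most $N$ rules with the following property. For every $A\ge1$, every $\lambda\in[0,2^{-d-6}/A]$ and every algorithm, some instance of $\cM(p,\beta)$ has
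\[
R_T\ge A\,Tr^*+c\,T\Delta_T^2,
\]
where $c>0$ depends on neither $A$ nor $\lambda$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item if $N=2$, the rules are two constant prices;
\item if $\lambda=0$, then $r^*=0$;
\item at each $x$, both densities are constant and at least $\lambda L$ on an open interval containing $m(x)$ and all the candidate prices;
\item if $p=2$, the valuations are bounded in absolute value by $5/(2L)$.
\end{enumerate}
\end{theorem}

The condition $L\sigma\ge1$ is weaker than the condition $(2L\sigma)^p\ge8$ in the lower bounds of \cite{zhao}. For $\lambda>0$, part (iii) implies that paper's regularity assumption, so the optimal price is unique. When $\ell\ge T^{\gamma/(q+\gamma)}$ we have $\Delta_T=\Delta^{\rm est}_T$, and $T\Delta_T^2$ is the nonparametric rate of \cite{zhao}. At the other extreme we obtain the following.

\begin{corollary}[Three regimes]\label{cor:three}
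Let $p\in(1,2]$ and $L\sigma\ge1$, and fix $N\ge2$. For the worst family of $N$ rules, the minimax regret over instances in which one of the rules is optimal is $\Theta(T^\alpha)$, where
\[
\alpha=\begin{cases}
\dfrac{2-p}{p} & \text{if } \dfrac d\beta\le\dfrac1{p-1},\\[3mm]
1-\dfrac{4\beta(p-1)}{\beta(2p-1)+d(p-1)} & \text{if } \dfrac1{p-1}\le\dfrac d\beta\le\dfrac{2p-1}{p-1},\\[3mm]
\dfrac1{2p-1} & \text{if } \dfrac d\beta\ge\dfrac{2p-1}{p-1}.
\end{cases}
\]
The one exception is $p=2$, $d=\beta=1$, where $\alpha=0$ and our upper bound is $O(\log T)$.
\end{corollary}

\begin{corollary}[Affine optimal prices]\label{cor:affine}
Let $L\sigma\ge1$. Consider the instances of $\cM(p,\beta)$ in which some affine function of $x$, with coefficient vector of norm at most $B$, is an optimal price. The minimax regret over these instances is $T^\alpha$ up to logarithmic factors.
\end{corollary}

Thus the parametric rate $\Otil(T^{(2-p)/p})$ of \cite{zhao} extends from a linear market value to an affine optimal price exactly when $d(p-1)\le\beta$.

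\begin{proposition}[Realized gains]\label{prop:gain}
Let $p\in(1,2]$ and $L\sigma\ge1$, and fix $N$. Suppose the only feedback in round $t$ is $(g(\pi(x_t),V_t,W_t))_{\pi\in\Pi}$. For every $A>1$, some algorithm achieves $R_T\le ATr^*+O(T^{1/(2p-1)})$. Conversely, for a suitable pair of constant prices, every algorithm has $R_T\ge cT^{1/(2p-1)}$ on an instance in which $m$ equals one of them.
\end{proposition}

\begin{remark}[Rate comparison]
When one of two given rules is optimal, the options compare as follows.
\begin{center}\small
\begin{tabular}{@{}lcc@{}}
\toprule
Method & Worst-case regret & $p=2,\ \beta=1,\ d=2$\\
\midrule
Select by validation loss (Remark~\ref{rem:val}) & $\Theta(T)$ & $T$\\
Ignore the rules and estimate $m$ \cite{zhao,bcc-np} & $\Otil(T^{1-2/(q+\gamma)})$ & $T^{1/2}$\\
Select by realized gains (Proposition~\ref{prop:gain}) & $\Theta(T^{1/(2p-1)})$ & $T^{1/3}$\\
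Re-match traders (minimax) & $\Theta(T^\alpha)$ & $T^{1/5}$\\
\bottomrule
\end{tabular}
\end{center}
\end{remark}

\begin{remark}[How far \eqref{eq:zhao} can be improved]
Suppose both densities are at least $\lambda L$ between $m(x)$ and each candidate price. Then $r(\pi)\ge\lambda L\,\E(\pi-m)^2$, so \eqref{eq:zhao} gives the factor $A=5/\lambda$ at the validation rate. For $\lambda\le2^{-d-6}$, Theorem~\ref{thm:lower} shows that the factor $2^{-d-6}/\lambda$ already forces a remainder of order $T^\alpha$. Hence, when $d(p-1)>\beta$, the factor $1/\lambda$ cannot be improved beyond a constant without a polynomial loss.
\end{remark}

The algorithm of Theorem~\ref{thm:upper} uses $(p,\beta)$. Some such knowledge is necessary.

\begin{theorem}[No parameter-free selector]\label{thm:adapt}
Let $d=1$, $L\sigma\ge1$, $p\in(1,2)$ and $\beta_0=(p-1)/(p+1)$. For every $T$ there are two constant prices such that every algorithm has
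\[
R_T\ge c\,T^{1/(p+1)}
\]
on some instance of $\cM(p,1)\cup\cM(2,\beta_0)$ in which one of the two prices is optimal.
\end{theorem}

Taken separately, these two classes have rates $T^{(2-p)/p}$ and $T^{1/3}$. Both exponents are below $1/(p+1)$ when $\sqrt2<p<2$. At $p=3/2$, each class has rate $T^{1/3}$, while their union forces $T^{2/5}$.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Steps 1--4 prove a batch statement, and Step~5 sums it over epochs. Suppose we have $n$ observed rounds, at most $2^\ell$ rules with $\ell\ge1$, and a number $\Delta\in(0,1]$ such that
\begin{equation}\label{eq:cond}
\frac\ell n\le\Delta^q,\qquad \frac\ell n\,\min\Bigl\{1,\frac{\Delta^{-\gamma}}n\Bigr\}\le\Delta^{q+1}.
\end{equation}
We select $\hat\pi\in\Pi$ with
\begin{equation}\label{eq:batch}
\E\, r(\hat\pi)\le Ar^*+C_A\Delta^2 .
\end{equation}

\step{Algorithm (re-matched gains).}
Divide $[0,1]^d$ into $K=h^{-d}$ cubic cells of side $h=1/\lceil\Delta^{-1/\beta}\rceil$. Then
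\begin{equation}\label{eq:grid}
\Delta/2\le h^\beta\le\Delta,\qquad \Delta^{-\gamma}\le K\le2^d\Delta^{-\gamma}.
\end{equation}
Let $k_s\ge1$ be the number of observed rounds in the cell of $x_s$. A bar denotes the average over those rounds. For rules $\pi,\pi'$ put
\[
I_s=\ind\{V_s\le\pi(x_s)\}-\ind\{V_s\le\pi'(x_s)\},
\]
and define $J_s$ in the same way from $W_s$. Fix a small $\eta\in(0,1)$, to be chosen in Step~4. Let $\tau=\eta^{-1/(p-1)}n\Delta^2/\ell$, and let $[\,\cdot\,]_\tau$ denote clipping to $[-\tau,\tau]$. Set
\[
\widehat D(\pi,\pi')=\frac1n\sum_{s\le n}\Bigl(V_sI_s-[\bar I_sW_s]_\tau+W_sJ_s-[\bar J_sV_s]_\tau\Bigr),\qquad
\hat\pi\in\arg\min_{\pi\in\Pi}\max_{\pi'\in\Pi}\widehat D(\pi,\pi').
\]

To interpret $\widehat D$, note that in round $s$ the realized gain of $\pi'$ minus that of $\pi$ is almost surely $(V_s-W_s)(I_s-J_s)$. Without clipping, a cell with $k$ rounds contributes $k^{-1}\sum_{s,t}(V_s-W_t)(I_s-J_t)$ to $n\widehat D$. So every $V$-trader in the cell is matched with every $W$-trader.

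The first condition in \eqref{eq:cond} gives
\begin{equation}\label{eq:tau}
\tau\ge1,\qquad \tau^{1-p}=\eta\Bigl(\frac{\ell}{n\Delta^2}\Bigr)^{p-1}\le\eta\,\Delta^{2-p}.
\end{equation}
Below, $C$ does not depend on $\eta$, while $C_\eta$ may.

\step{Step 1: Decomposition.}
Fix $\pi,\pi'$ and $z>0$. Write $\bar r=r(\pi)+r(\pi')$, $m_s=m(x_s)$ and $\rho_s=\E[|I_s|\mid x_s]$. The interval between $\pi(x)$ and $\pi'(x)$ is covered by the two intervals joining them to $m(x)$. Lemma~\ref{lem:basic} therefore gives
\begin{equation}\label{eq:rho}
\E\rho_s^2\le8L\bar r,\qquad \E\bigl[|V_s-m_s|\,|I_s|\bigr]\le\bar r,
\end{equation}
and
\begin{equation}\label{eq:mean}
\E\bigl[(V_s-m_s)I_s+(W_s-m_s)J_s\bigr]=r(\pi)-r(\pi').
\end{equation}
By symmetry it suffices to treat the terms involving $I$. Since $\sum_s\bar I_sm_s=\sum_sI_s\bar m_s$,
\[
\sum_s\bigl(V_sI_s-[\bar I_sW_s]_\tau\bigr)
=\underbrace{\sum_s(V_s-m_s)I_s}_{S_1}+\underbrace{\sum_s(m_s-\bar m_s)I_s}_{S_2}+\underbrace{\sum_s\bigl(\bar I_sm_s-[\bar I_sW_s]_\tau\bigr)}_{S_3}.
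\]

\step{Step 2: The three sums.}
If $I_s\ne0$, then $|V_s|\le B$. So the terms of $S_1$ are i.i.d., bounded by $2B$, and have second moment at most $2B\bar r$. By Bernstein's inequality \eqref{eq:bern}, with probability at least $1-2e^{-z}$,
\[
|S_1-\E S_1|\le\eta n\bar r+C_\eta z.
\]
Smoothness and \eqref{eq:grid} give $|m_s-\bar m_s|\le C\Delta$. By Lemma~\ref{lem:mult} and \eqref{eq:rho}, with probability at least $1-e^{-z}$ we have $\sum_s|I_s|\le2n\sqrt{8L\bar r}+z$, and then
\[
|S_2|\le\eta n\bar r+C_\eta(n\Delta^2+z).
\]
For $S_3$, condition on all the contexts and all the $V_s$. The variables $\bar I_sW_s$ are then independent, with means $\bar I_sm_s$ and $p$-th absolute moments at most $(B+\sigma)^p|\bar I_s|^p$. Let $\hat\rho_s\ge|\bar I_s|$ be the average of $|I|$ over the cell of $x_s$, and put $Q=\sum_s\hat\rho_s^{\,p}$. By Lemma~\ref{lem:clip}, with probability at least $1-2e^{-z}$,
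\[
|S_3|\le C\bigl(Q\tau^{1-p}+\tau z\bigr).
\]

\step{Step 3: The random weights.}
We claim that, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:Q}
Q\le64\sum_s\rho_s^p+8\sum_s\rho_sk_s^{1-p}+4z .
\end{equation}
Condition on the contexts and reveal the $|I_s|$ in order. Let $Z_s$ be the sum of $|I_t|$ over the rounds $t<s$ in the cell of $x_s$, and put
\[
X_s=k_s^{1-p}\bigl((Z_s+|I_s|)^p-Z_s^p\bigr).
\]
Telescoping within each cell gives $\sum_sX_s=Q$. Since $Z_s+1\le k_s$, the mean value theorem gives
\[
0\le X_s\le2|I_s|\bigl((Z_s+1)/k_s\bigr)^{p-1}\le2 .
\]
Since $Z_s/k_s\le\hat\rho_s$, the conditional mean of $X_s$ given the past is, on every path, at most $2\rho_s(\hat\rho_s^{\,p-1}+k_s^{1-p})$. Lemma~\ref{lem:mult} now yields
\[
Q\le4\sum_s\rho_s\hat\rho_s^{\,p-1}+4\sum_s\rho_sk_s^{1-p}+2z .
\]
Considering the cases $\hat\rho\ge8\rho$ and $\hat\rho<8\rho$ shows that $4\rho\hat\rho^{\,p-1}\le\frac12\hat\rho^{\,p}+32\rho^p$. This proves \eqref{eq:Q}.

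Next define
\[
\Xi=\frac1n\sum_s\Bigl(\frac{\ell}{n\Delta^2k_s}\Bigr)^{2(p-1)},
\]
which does not depend on the pair of rules. Combine \eqref{eq:Q} with \eqref{eq:tau}, using $\Delta^{2-p}\rho^p\le\rho^2+\Delta^2$ on the first sum and $ab\le a^2+b^2$ on the second. This gives
\[
Q\tau^{1-p}\le72\eta\sum_s\rho_s^2+64n\Delta^2+8n\Xi+4z .
\]
By Lemma~\ref{lem:mult} and \eqref{eq:rho}, $\sum_s\rho_s^2\le16Ln\bar r+z$ with probability at least $1-e^{-z}$.

It remains to bound $\E\,\Xi$. Given $x_s$, we have $k_s-1\sim\mathrm{Bin}(n-1,u)$ for some $u\ge\mu_0/K$. Therefore
\[
\E[k_s^{-2}\mid x_s]\le2\,\E\Bigl[\frac1{k_s(k_s+1)}\Bigm|x_s\Bigr]\le\frac2{n(n+1)u^2}.
\]
With $k_s\ge1$, \eqref{eq:grid} and the second condition in \eqref{eq:cond}, this gives $\E\bigl(\ell/(n\Delta^2k_s)\bigr)^2\le C\Delta^{2(q-1)}$. Jensen's inequality with exponent $p-1\le1$ then gives
\begin{equation}\label{eq:Xi}
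\E\,\Xi\le C\Delta^2 .
\end{equation}

\step{Step 4: Selection.}
Take $z=2\ell+z'$ with $z'\ge0$, so that $z/n\le\tau z/n\le C_\eta(1+z')\Delta^2$. Apply Steps 2--3 to both halves of $\widehat D$ and to all of the at most $4^\ell$ pairs. By \eqref{eq:mean}, with probability at least $1-14e^{-z'}$, every pair satisfies
\begin{equation}\label{eq:unif}
\bigl|\widehat D(\pi,\pi')-(r(\pi)-r(\pi'))\bigr|\le\delta\bigl(r(\pi)+r(\pi')\bigr)+\mathcal E,
\end{equation}
where $\delta=C\eta$ and $\mathcal E=C_\eta(\Xi+(1+z')\Delta^2)$. Choose $\eta$ so that $\delta\le1/2$ and $(1+3\delta)/(1-\delta)\le A$. Let $\pi^*\in\Pi$ attain $r^*$. On the event \eqref{eq:unif},
\[
(1-\delta)r(\hat\pi)-(1+\delta)r^*-\mathcal E\le\widehat D(\hat\pi,\pi^*)\le\max_{\pi'}\widehat D(\pi^*,\pi')\le2\delta r^*+\mathcal E .
\]
Hence $r(\hat\pi)\le Ar^*+4\mathcal E$. The selector does not depend on $z'$, so we may integrate this tail bound over $z'$. Together with \eqref{eq:Xi}, this proves \eqref{eq:batch}.

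\step{Step 5: Summing over epochs.}
Post $0$ in round $1$. For $n=1,2,4,\dots$, use the first $n$ rounds to select the rule for rounds $n+1,\dots,2n$, with $\Delta=\Delta_n$.

If $\Delta_n<\Delta^{\rm est}_n$, then $\Delta_n\ge\Delta_n^{\rm val}$ and $\Delta_n\ge\min\{\Delta_n^{\rm pair},\Delta_n^{\rm gain}\}$. These are exactly the two conditions in \eqref{eq:cond}.

If $\Delta_n=\Delta^{\rm est}_n$, we replace $\Pi$ by a net. The functions allowed by Assumption~\ref{ass:smooth} have a sup-norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-\gamma}$ \cite{kt}. So they have a $C\Delta$-net of at most $2^{\ell'}$ rules, where $\ell'=\Delta^{-\gamma}$. Since $\ell'/n=\Delta^q\le\Delta$, condition \eqref{eq:cond} holds with $\ell'$ in place of $\ell$. By Lemma~\ref{lem:basic}(i), the best rule in the net has regret at most $C\Delta^2$.

In both cases the selected rule has expected regret at most $Ar^*+C_A\Delta_n^2$. Thus
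\begin{equation}\label{eq:sum}
R_T\le LB^2+ATr^*+C_A\sum_{n<T,\ n\text{ a power of }2}n\Delta_n^2 .
\end{equation}
Let $\alpha_0=\min\{1-2/q,\ 1-4/(q+1+\gamma)\}\ge0$. The map $n\mapsto n^{1-\alpha_0}\Delta_n^2$ is nondecreasing, because this is true of each of the four scales. So $n\Delta_n^2\le(n/T)^{\alpha_0}T\Delta_T^2$. For $p<2$ we have $\alpha_0>0$, and the sum is geometric. For $p=2$ it has at most $\log_2(2T)$ terms. Finally, $T\Delta_T^2\ge1$ absorbs $LB^2$. \qed

\section{Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower}. Multiplying valuations and prices by $L$, we may assume $L=1$ and $\sigma\ge1$. This rescales $B$, $L_H$ and the regret by a constant.

\step{Step 1 (Cells and signs).}
Let $\Delta=\Delta_T$ and $\varepsilon=c_0\Delta$, where $c_0\le\min\{1/64,B,L_H/8\}$ is fixed in Step~4. Take uniform contexts and the cells of \eqref{eq:grid}. Let $j(x)$ be the cell of $x$, and put
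\[
\psi(x)=\min\bigl\{1,\ (4/h)\,\mathrm{dist}(x,\text{boundary of cell }j(x))\bigr\}.
\]
The set $\{\psi=1\}$ has volume $2^{-d}$. For any coefficients $u_j\in[-1,1]$, the function $u_{j(x)}\psi(x)$ is $(4/h)$-Lipschitz and bounded by $1$. Its increments are therefore at most $4(\|x-x'\|/h)^\beta$. Consequently,
\begin{equation}\label{eq:holder}
\varepsilon\,u_{j(x)}\psi(x)\ \text{ satisfies Assumption~\ref{ass:smooth} whenever }\ \varepsilon\le\min\{B,\ L_Hh^\beta/4\},
\end{equation}
which is the case here.

Split the cells into $G=\min\{K,\lfloor\ell\rfloor\}$ groups of at most $2K/G$ cells each, and let $i(x)$ be the group of $x$. The family $\Pi$ consists of the rules
\[
\pi_\theta(x)=\varepsilon\,\theta_{i(x)},\qquad\theta\in\{\pm1\}^G .
\]
An instance is indexed by $\theta$ and by signs $a\in\{\pm1\}^K$. Call $x$ \emph{live} if $a_{j(x)}=1$ and $\psi(x)=1$.

\step{Step 2 (Valuations).}
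Put
\[
(\kappa,b,\omega)=\bigl(\tfrac12,\ (32\varepsilon)^{1-q},\ \tfrac1{16}(32\varepsilon)^q\bigr)\ \text{ if }p<2,\qquad
(\kappa,b,\omega)=\bigl(32\varepsilon,\ 2,\ \tfrac1{64}\bigr)\ \text{ if }p=2 .
\]
In both cases,
\[
\kappa\le\tfrac12,\qquad b\ge2,\qquad \omega b\kappa=\varepsilon,\qquad \omega b^p=\tfrac1{16},\qquad \omega\kappa^2=\tfrac1{64}(32\varepsilon)^q .
\]
Given $x$, each of the two valuations is drawn independently, by first drawing one of three \emph{types}.
\begin{itemize}
\item \emph{Near}, with probability $4\varepsilon(1+\lambda)\le8\varepsilon$. If $x$ is live, this type contributes density $1$ on $|v|\le2\varepsilon$ and density $\lambda$ on $2\varepsilon<|v|\le4\varepsilon$. Otherwise the values $1$ and $\lambda$ are exchanged.
\item \emph{Far}, with probability $\omega$. The valuation is uniform on the unit interval centered at $b$ or at $-b$. The center is $b$ with probability $\frac12\bigl(1+\kappa\,a_{j(x)}\theta_{i(x)}\psi(x)\bigr)$.
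\item \emph{Bulk}, otherwise. The valuation is uniform on $4\varepsilon<|v|\le4\varepsilon+\frac12$.
\end{itemize}
The probabilities of the types do not depend on $(x,a,\theta)$.

The supports are disjoint, and the density is at most $1$. Only the far type is asymmetric, so
\[
m(x)=\varepsilon\,a_{j(x)}\theta_{i(x)}\psi(x),
\]
which is admissible by \eqref{eq:holder}. The central $p$-th moment is at most $(\frac12+5\varepsilon)+\omega(2b)^p<1$. So the instance lies in $\cM(p,\beta)$, and parts (i), (iii) and (iv) hold.

By Lemma~\ref{lem:basic}, for $|y|\le2\varepsilon$ we have $r_x(y)=(y-m(x))^2$ at live contexts and $r_x(y)=\lambda(y-m(x))^2$ elsewhere. At live contexts $m=\pi_\theta$. Hence
\begin{equation}\label{eq:sep}
r^*\le r(\pi_\theta)\le4\lambda\varepsilon^2,\qquad\text{and}\qquad r_x(y)\ge\varepsilon^2\ \text{ if $x$ is live and }\theta_{i(x)}y\le0 .
\end{equation}
This also proves (ii).

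\step{Step 3 (Only coincidences carry information).}
Draw all coordinates of $\theta$ and $a$ independently and uniformly. Fix a round $t$. Condition on $x_t$, lying in cell $j$ of group $i$, on $a_j=1$, and on the coordinates of $\theta$ other than $\theta_i$. Then $\theta_i$ is still uniform. Let $\mathbb P_\pm$ be the law of the first $t-1$ rounds given $\theta_i=\pm1$.

Call a cell \emph{exposed} if it is cell $j$ or contains a past near valuation. Reveal the past contexts, the types, and the signs $a_{j'}$ of the exposed cells. This can only increase the Kullback--Leibler divergence, and the revealed variables have the same law under both hypotheses. Given them and $\theta_i$, different cells are independent, and the signs of unexposed cells remain uniform.

In an unexposed cell $j'$ of group $i$, the valuations depend on $(a_{j'},\theta_i)$ only through the product $a_{j'}\theta_i$. This product is uniform under both hypotheses, so the cell contributes no divergence. Cells of other groups contribute none either. In an exposed cell of group $i$, the valuations are independent, and only the signs of the far ones depend on $\theta_i$. Each far valuation contributes at most
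\[
\kappa\log\frac{1+\kappa}{1-\kappa}\le4\kappa^2 .
\]
So $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le4\kappa^2\,\E M$, where $M$ counts the far valuations in exposed cells of group $i$.

There are fewer than $2T$ past valuations. Each is far and in cell $j$ with probability $\omega/K$. Each is far and in group $i$ with probability at most $2\omega/G$. Given the latter event, the other valuation of the same round is near with probability at most $8\varepsilon$. Each valuation from another round is near and in the same cell with probability at most $8\varepsilon/K$. Therefore
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le8T\omega\kappa^2\Bigl[\frac1K+\frac2G\min\Bigl\{1,\ 8\varepsilon+\frac{16T\varepsilon}K\Bigr\}\Bigr].
\end{equation}

\step{Step 4 (Conclusion).}
Substitute $1/G\le1/K+2/\ell$ and $1/K\le\Delta^\gamma$ into \eqref{eq:KL}. With $C$ depending only on $q$,
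\[
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le Cc_0^q\Bigl[T\Delta^{q+\gamma}+\min\Bigl\{\frac{T\Delta^q}\ell,\ \frac{T\Delta^{q+1}}\ell+\frac{T^2\Delta^{q+1+\gamma}}\ell\Bigr\}\Bigr].
\]
By \eqref{eq:Delta}, $\Delta\le\Delta_T^{\rm est}$, and either $\Delta\le\Delta^{\rm val}_T$ or $\Delta\le\min\{\Delta_T^{\rm pair},\Delta_T^{\rm gain}\}$. So the bracket is at most $3$. Choose $c_0$ so that the divergence is at most $1/2$.

Pinsker's inequality gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. Hence $\theta_iP_t\le0$ with conditional probability at least $1/4$. The context $x_t$ is live with probability $2^{-d-1}$. By \eqref{eq:sep}, the prior mean of $R_T$ is at least $2^{-d-3}T\varepsilon^2$. Every instance has $ATr^*\le4A\lambda T\varepsilon^2\le2^{-d-4}T\varepsilon^2$. So some instance satisfies
\[
R_T-ATr^*\ge2^{-d-4}c_0^2\,T\Delta_T^2 .\tag*{\qed}
\]

\begin{remark}[Validation can choose the wrong rule]\label{rem:val}
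Use this construction with $h=1/3$, $G=1$, $\theta=1$, $\lambda=0$ and a small fixed $\varepsilon$. Let $a_j=1$ in exactly one cell. Then $\E\,m(x)<0$, so the price $-\varepsilon$ has strictly smaller squared error than the price $\varepsilon$. Yet $r(\varepsilon)=0<r(-\varepsilon)$. A selector that converges to the rule with smaller squared error has linear regret on this fixed instance.
\end{remark}

\section{Limits of Parameter-Free Adaptivity}

We prove Theorem~\ref{thm:adapt}. In a sparse set of cells, a bounded component raises the mean. In one world, outliers concentrate in the same cells and cancel the rise, so $m$ is constant and the tails are heavy. In the other world the outliers are spread over all cells, so $m$ is rough and the variance is bounded.

\step{Step 1 (Two worlds).}
Again assume $L=1$. Take uniform contexts, $K=T$ cells, and $\psi$ as in Section~\ref{sec:lower}. Note that $\beta_0=1/(2q-1)$ and $q>2$. Put
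\[
\varepsilon=c_0T^{-\beta_0},\qquad b=(32\varepsilon)^{1-q},\qquad\omega=\varepsilon/b,\qquad\nu=(32\varepsilon)^{q-2}.
\]
Take $c_0\le\min\{1/64,B,L_H/4\}$ small enough that $\nu\le1/2$. Then $b\ge2$ and $\omega b^p=\nu\omega b^2=1/32$.

Draw $a_j\sim\mathrm{Bernoulli}(\nu)$ independently for each cell. As before, $x$ is live if $a_{j(x)}=1$ and $\psi(x)=1$. A \emph{neutral draw} is uniform on $2\varepsilon<|v|\le2\varepsilon+\frac12$. At a context $x$ in cell $j$, each valuation independently has one of four types.
\begin{itemize}
\item \emph{Near}, with probability $4\varepsilon$: uniform on $[-2\varepsilon,2\varepsilon]$ if $x$ is live, and a neutral draw otherwise.
\item \emph{Shift}, with probability $\varepsilon/2$: uniform on $[\frac32,\frac52]$ with probability $a_j\psi(x)$, and a neutral draw otherwise.
\item \emph{Far}, with probability $\omega$: uniform on $[-b-\frac12,-b+\frac12]$ with probability $a_j\psi(x)$ in world~1 and $\nu\psi(x)$ in world~2, and a neutral draw otherwise.
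\item \emph{Bulk}, otherwise: a neutral draw.
\end{itemize}

The densities are at most $1$. In world~1, $m\equiv0$, and the $p$-th moment is at most
\[
(\tfrac12+3\varepsilon)+\tfrac92\varepsilon+4\omega b^p<1 .
\]
In world~2, $m=\varepsilon(a_j-\nu)\psi$, and the variance obeys the same bound with $\nu\omega b^2$ in place of $\omega b^p$. By \eqref{eq:holder}, the instances lie in $\cM(p,1)$ and $\cM(2,\beta_0)$, respectively.

Contexts that are not live put no mass on $[-2\varepsilon,2\varepsilon]$. Hence the price $0$ is optimal in world~1, and the price $(1-\nu)\varepsilon$ is optimal in world~2. At a live context, these two prices are the two market values, and they differ by at least $\varepsilon/2$. Every price therefore has regret at least $\varepsilon^2/16$ there in one of the two worlds.

\step{Step 2 (Coupling).}
Fix $t$, and condition on $x_t$, lying in cell $j$, and on $a_j=1$. Use the same past contexts and types in both worlds. Given these, the cells are independent.

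A cell without far valuations has the same law in both worlds. So does a cell $j'\ne j$ whose only non-bulk valuation is a single far one, because $\E a_{j'}=\nu$. In any other cell $j'\ne j$, use the same $a_{j'}$ and the same valuations of the non-far types in both worlds. Each far valuation can then be the same neutral draw in both worlds, except with probability at most $2\nu$.

A valuation is non-bulk with probability at most $5\varepsilon$. So a given far valuation shares its cell with another non-bulk valuation with probability at most $5\varepsilon(1+2T/K)=15\varepsilon$. Cell $j$ contains a far valuation with probability at most $2T\omega/K\le\varepsilon$. The total variation distance between the two histories is thus at most
\[
2\nu\cdot2T\omega\cdot15\varepsilon+\varepsilon\le CT\varepsilon^{2q-1}+\varepsilon\le Cc_0^{2q-1}+c_0\le\tfrac12
\]
for small $c_0$.

\step{Step 3 (Conclusion).}
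The context $x_t$ is live with probability $\nu/2$. Averaging over the two worlds and over $a$, the regret is at least
\[
T\cdot\frac\nu2\cdot\frac14\cdot\frac{\varepsilon^2}{16}\ \ge\ cT\varepsilon^q\ =\ c'\,T^{(q-1)/(2q-1)}\ =\ c'\,T^{1/(p+1)}.\tag*{\qed}
\]

\section{Discussion}

\noindent\textbf{Established:} for $p\in(1,2)$ and any fixed $A>1$, the minimax price of competing with $N$ pricing rules is $\Theta(T\Delta_T^2)$. For fixed $N$ it equals the validation rate when $d/\beta\le q-1$ and the realized-gain rate when $d/\beta\ge q+1$, and it lies strictly between them otherwise. No single algorithm attains it for all $(p,\beta)$.
\textbf{Remaining:} at $p=2$ our bounds can differ by a factor $\log T$, though not for fixed $N$ with $d>\beta$.

\smallskip\noindent\textbf{Open questions.}
\textbf{(Q1)} What is the minimax remainder at $A=1$? Theorem~\ref{thm:lower} applies, but we have no matching upper bound.
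\textbf{(Q2)} Which trade-offs between classes can a parameter-free selector achieve? We do not claim that Theorem~\ref{thm:adapt} is tight.
\textbf{(Q3)} How do the regimes move if the density of marginal traders is also assumed smooth in the context?

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

For $y\notin\{v,w\}$ we have $g(y,v,w)=(w-v)(\ind\{v\le y\}-\ind\{w\le y\})$. Conditional independence and the common mean give
\[
\E[g(y,V,W)\mid x]=\int_{-\infty}^y(m-u)f_x(u)\,du .
\]
Together with $f_x\le2L$, this proves (i).

For (ii), take $y\ge m$; the other case is symmetric. Let $F(u)=\int_m^uf_x$. Since $u-m\ge F(u)/(2L)$,
\[
r_x(y)\ge\frac1{2L}\int_m^yF(u)F'(u)\,du=\frac{F(y)^2}{4L}.\tag*{\qed}
\]

\section{Concentration Bounds}

We use Bernstein's inequality in the following form. If the $X_s$ are independent, $|X_s|\le b$ and $\sum_s\E X_s^2\le v$, then with probability at least $1-2e^{-z}$,
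\begin{equation}\label{eq:bern}
\Bigl|\sum_s(X_s-\E X_s)\Bigr|\le\sqrt{2vz}+2bz .
\end{equation}
The next two lemmas are standard.

\begin{lemma}\label{lem:mult}
Let $X_1,\dots,X_n\in[0,b]$ be adapted to $(\mathcal F_s)$. With probability at least $1-e^{-z}$,
\[
\sum_sX_s\le2\sum_s\E[X_s\mid\mathcal F_{s-1}]+bz .
\]
\end{lemma}
\begin{proof}
Since $e^u\le1+2u$ on $[0,1]$, the process $\exp\bigl(\sum_{s\le t}(X_s-2\E[X_s\mid\mathcal F_{s-1}])/b\bigr)$ is a supermartingale. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:clip}
Let the $X_s$ be independent with $\sum_s\E|X_s|^p\le U$, and let $\tau>0$. With probability at least $1-2e^{-z}$,
\[
\Bigl|\sum_s\bigl([X_s]_\tau-\E X_s\bigr)\Bigr|\le2U\tau^{1-p}+3\tau z .
\]
\end{lemma}
\begin{proof}
We have $|X-[X]_\tau|\le|X|^p\tau^{1-p}$ and $[X]_\tau^2\le|X|^p\tau^{2-p}$. So the total bias is at most $U\tau^{1-p}$. Apply \eqref{eq:bern} to the clipped variables, and use $\sqrt{2U\tau^{2-p}z}\le U\tau^{1-p}+\tau z$.
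\end{proof}

\section{Proofs of the Corollaries and of Proposition~\ref{prop:gain}}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
For fixed $N$, since $q+\gamma\ge q+1$, formula \eqref{eq:Delta} gives $n\Delta_n^2\asymp n^\alpha$, where $\alpha$ is the median of
\[
1-\frac2q,\qquad1-\frac4{q+1+\gamma},\qquad1-\frac2{q+1}.
\]
The median changes at $\gamma=q-1$ and at $\gamma=q+1$, which gives the three stated cases. The lower bound is Theorem~\ref{thm:lower} with $\lambda=0$. The upper bound is \eqref{eq:sum}, whose sum is geometric whenever $\alpha>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
Constant prices in $[-B,B]$ are admissible affine functions, so Theorem~\ref{thm:lower} with $N=2$ and $\lambda=0$ gives the lower bound. For the upper bound, take a $1/T$-net of the coefficient vectors and clip the resulting functions to $[-B,B]$. Then $\ell=O(\log T)$. Since $r_x$ is $4LB$-Lipschitz on $[-B,B]$, we have $Tr^*=O(1)$. Apply Theorem~\ref{thm:upper}.
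\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
\emph{Upper bound.} In the notation of Section~\ref{sec:upper}, the observed gain difference $D_s=(V_s-W_s)(I_s-J_s)$ has mean $r(\pi)-r(\pi')$. It satisfies
\[
|D_s|\le(B+|W_s|)|I_s|+(B+|V_s|)|J_s| .
\]
Conditional independence and \eqref{eq:rho} give $\E|D_s|^p\le C\sqrt{\bar r}$. Put $\Delta=n^{-1/(q+1)}$, $\tau=\Delta^{1-q}$ and $\widehat D=n^{-1}\sum_s[D_s]_\tau$. By Lemma~\ref{lem:clip}, with probability at least $1-2e^{-z}$, the error of $\widehat D$ is at most
\[
C(\Delta\sqrt{\bar r}+z\Delta^2)\le\delta\bar r+C_\delta(1+z)\Delta^2 .
\]
This has the form \eqref{eq:unif}. The selection argument of Step~4 and summation over doubling epochs give the remainder $O(T^{1-2/(q+1)})=O(T^{1/(2p-1)})$.

\emph{Lower bound.} Assume $L=1$. Use the valuations of Section~\ref{sec:lower} with $G=1$, $a\equiv1$, $\psi\equiv1$ and $\lambda=1$. Every context is live, $m\equiv\varepsilon\theta$, and the rules are $\pm\varepsilon$. Reveal the types.

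If neither valuation is near, both gains equal $|V-W|\ind\{VW<0\}$. This is unchanged by the map $(V,W)\mapsto(-V,-W)$, which exchanges the two hypotheses. So such a round contributes no divergence. If one valuation is near, the round contributes at most $4\kappa^2$ when the other is far, and nothing otherwise. The divergence over $T$ rounds is therefore at most
\[
T\cdot2\cdot8\varepsilon\,\omega\cdot4\kappa^2=T\varepsilon(32\varepsilon)^q .
\]
This is at most $1/2$ for $\varepsilon=c_0T^{-1/(q+1)}$ with $c_0$ small. By Pinsker's inequality and \eqref{eq:sep}, one of the two instances has $R_T\ge T\varepsilon^2/4=cT^{1/(2p-1)}$.
\end{proof}

\end{document}
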